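# A Short Proof of Granger Consistency Over Partially Observed Preferential Attachment Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper concerns the recovery of a network topology from a linear diffusion that is observed at only some of the nodes. Cirillo, Matta, and Sayed proved that the Granger estimator recovers the subgraph of probed nodes when the network is a Bollobás-Riordan graph with Laplacian weights, and that slightly more than $N\log N$ samples suffice for $N$ nodes. We give a much shorter proof of these results under the same assumptions. Consistency follows from two elementary lemmas. A maximum principle bounds the error caused by the latent nodes, with no expansion in matrix powers. A single count controls both the common neighbors and the repeated edges of the random graph, with no martingale concentration inequality. The resulting convergence holds almost surely and simultaneously for all probed subsets, and the error caused by the latent nodes is $O(\log N/N)$.

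**Index Terms**—Graph learning, partial observability, Granger estimator, preferential attachment, maximum principle.

## I. INTRODUCTION

When the nodes of a network repeatedly mix their signals with those of their neighbors, the signals carry information about the underlying graph. Extracting this information is the task of *graph learning*, surveyed in [2], [3]. We consider this task under *partial observability*: only some nodes are probed, and the edges among them must be identified although the latent nodes influence every measurement.

One line of research treats latent variables through a sparse plus low-rank decomposition, both for graphical models [4] and for time series [5]. Another applies the Granger estimator to the probed signals as if there were no latent nodes, and shows that the resulting error is harmless over large random graphs. This was done for Erdős-Rényi graphs in [6], [7], [8].

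Cirillo, Matta, and Sayed [1] extended the second approach to preferential attachment graphs [9], in the formulation of Bollobás and Riordan [10]. These graphs have hubs and dependent edges. The same authors later considered graphs that grow during the estimation [11]. A different estimator, which uses higher covariance lags, is studied in [12]. For the Granger estimator over Bollobás-Riordan graphs, we know of no proof simpler than the one in [1].

That proof is long. The consistency theorem [1, Th. 2] rests on nine lemmas and an auxiliary theorem. Its algebraic part starts from an error formula in [6], expands it in matrix powers, and bounds the terms through three coupled recursions. Its probabilistic part treats common neighbors and repeated edges separately, using moment bounds for the maximal degree and a supermartingale inequality from [13].

We replace both parts. First, we bound the estimation error by a maximum principle (Lemma 3). Second, we control the random graph through one exponential moment (Lemma 1). These two lemmas give a strengthened form of [1, Th. 2] (Theorem 1). Third, the maximum principle also supplies the norm bounds needed for finite samples, which leads to a short proof of the sample complexity result [1, Th. 3] (Theorem 2). Apart from textbook facts, we import only the almost-sure limit of the scaled maximal degree [14]. This limit is also imported in [1], and it is needed to state the theorem.

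Several ingredients come from earlier work. The plan of bounding the error by a count of common neighbors is due to [1], as are the one-step attachment estimate in Lemma 1 and the idea of Lemma 2. The discrete maximum principle is classical [15], and so is the link between Gaussian regression and harmonic extension [16]. Das and Ghosh [17] proved logarithmic growth of the number of common neighbors of a *fixed* pair in a closely related model; we need a bound for all pairs at once. The finite-sample step follows the feasibility argument of [18], [19], [8], together with the usual Chernoff bound for Gaussian quadratic forms, as in [20].

*Notation.* We write $[N]=\{1,\dots,N\}$ and $\mathcal P'=[N]\setminus\mathcal P$. The restriction of a vector $w$ to $\mathcal P$ is $w_{\mathcal P}$. The principal submatrix of $Z$ on $\mathcal P$ is $Z_{\mathcal P}$ or $[Z]_{\mathcal P}$, its inverse is $[Z]_{\mathcal P}^{-1}$, and its $k$-th row is $[Z]_{k\mathcal P}$. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a row or column vector, and the largest absolute row sum of a matrix. For matrices, $\|\cdot\|_{\max}$ is the largest absolute entry, $\|\cdot\|_{\text{max-off}}$ is the largest absolute off-diagonal entry (zero if there is none), and $\|\cdot\|_2$, $\|\cdot\|_F$ are the spectral and Frobenius norms. The indicator function is $\mathbb I(\cdot)$. In almost-sure statements, the constant in $O(\cdot)$ may be random. Dependence on $N$ is omitted when $N$ is fixed.

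## II. GRAPH LEARNING FROM A PROBED SUBSET

We adopt the setting of [1]. Let $\mathcal G(N)$ be a random simple undirected graph on $[N]$, with adjacency matrix $G(N)$ and maximal degree $\mu_{\mathcal G}(N)$. The vector of node signals obeys

$$y_i=Ay_{i-1}+x_i,\qquad i=1,2,\dots \tag{1}$$

The inputs $x_{k,i}$ are i.i.d. with zero mean and unit variance, and are independent of the graph. The initial vector $y_0$ is square-integrable and independent of the inputs.

### A. Laplacian Weights

Fix $0<\rho<1$ and $0<\lambda\le1$. The combination matrix $A=A(N)$ gives every edge the same weight $a_N$:

$$a_N=\frac{\rho\lambda}{1+\mu_{\mathcal G}(N)},\qquad a_{k\ell}=a_N\,g_{k\ell}\quad(k\ne\ell),\qquad a_{kk}=\rho-\sum_{\ell\ne k}a_{k\ell}. \tag{2}$$

Thus $A$ is symmetric and nonnegative, and its rows sum to $\rho$.

### B. Granger Estimators

Given the graph, the steady-state covariances of (1) at lags zero and one are

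$$R_0=\sum_{i\ge0}A^{2i}=(I-A^2)^{-1},\qquad R_1=AR_0. \tag{3}$$

Since $R_0$ is positive definite, every nonempty $\mathcal P\subseteq[N]$ has a well-defined *limiting Granger estimator*

$$\widehat A_{\mathcal P}(N)=[R_1]_{\mathcal P}\,[R_0]_{\mathcal P}^{-1}. \tag{4}$$

The empirical covariances based on $T\ge2$ samples are

$$R_j(T)=\frac1{T-j}\sum_{i=1+j}^{T}y_i\,y_{i-j}^\top,\qquad j=0,1. \tag{5}$$

Their restrictions to $\mathcal P$ involve only probed signals. Using them in (4) gives the *sample Granger estimator*, which we set to zero if the inverse does not exist. The *regularized Granger estimator* has as its $k$-th row any solution of

$$\min_{q\in\mathbb R^{\mathcal P}}\ \big\|q\,[R_0(T)]_{\mathcal P}-[R_1(T)]_{k\mathcal P}\big\|_\infty\quad\text{subject to}\quad\|q\|_1\le1. \tag{6}$$

### C. Consistency and Clustering

Let $\mathcal S_N\subseteq[N]$ be a deterministic sequence of probed subsets, written $\mathcal S$ in subscripts. The next two notions are those of [1].

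**Definition 1 (Universal Local Structural Consistency):** The limiting estimator has this property, with scaling sequence $c_N>0$ and possibly random identifiability gap $\gamma>0$, if

$$\|c_N\widehat A_{\mathcal S}(N)-\gamma\,G_{\mathcal S}(N)\|_{\text{max-off}}\to0\quad\text{in probability}. \tag{7}$$

We call a graph *nontrivial* if it is neither complete nor edgeless.

**Definition 2 (Correct Clustering):** A map $\operatorname{graphclu}$ from square matrices to adjacency matrices is *correct* if, for some $\varepsilon_0>0$, we have $\operatorname{graphclu}(Z)=G$ whenever $G$ is nontrivial and $\|Z-aG\|_{\text{max-off}}\le\varepsilon_0a$ for some $a>0$.

For example, thresholding at the average of the largest and smallest off-diagonal entries is correct, with any $\varepsilon_0<1/4$.

## III. BOLLOBÁS-RIORDAN GRAPHS

### A. Attachment Rule

Fix an integer $\eta\ge1$. The multigraph $\mathcal M(1)$ consists of node $1$, which creates $\eta$ loops. To form $\mathcal M(n)$ from $\mathcal M(n-1)$, node $n$ successively *picks* nodes $v(n;1),\dots,v(n;\eta)\in[n]$ and creates an edge to each. Let $d_k(n;s)$ be the degree of node $k$ after $s$ of these picks, with loops counted twice. Given all earlier picks,

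$$\mathbb P[v(n;s)=k\mid\text{past}]=\frac{d_k(n;s-1)+\mathbb I(k=n)}{2\eta(n-1)+2s-1},\qquad k\in[n]. \tag{8}$$

The Bollobás-Riordan graph $\mathcal G(N)$ is obtained from $\mathcal M(N)$ by deleting loops and merging parallel edges.

### B. Maximal Degree

Let $\mu_{\mathcal M}(N)$ be the maximal degree of $\mathcal M(N)$. We use the following known result.

**Theorem 8.14 in [14]:** There is a random variable $\mu$ such that, almost surely,

$$\frac{\mu_{\mathcal M}(N)}{\sqrt N}\to\mu\in(0,\infty). \tag{9}$$

### C. Properties of the Simple Graph

Let $K(N)$ be the largest number of common neighbors of two distinct nodes of $\mathcal G(N)$.

**Lemma 1 (Common Neighbors and Repeated Edges):** Almost surely,

$$K(N)=O(\log N),\qquad 0\le\mu_{\mathcal M}(N)-\mu_{\mathcal G}(N)=O(\log N). \tag{10}$$

*Proof:* See Appendix A. ■

The next lemma is needed only for the clustering step.

**Lemma 2 (Large Probed Subgraphs Are Nontrivial):** If $|\mathcal S_N|/\sqrt N\to\infty$, then $\mathcal G_{\mathcal S}(N)$ is nontrivial with probability tending to one.

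*Proof:* See Appendix A. ■

## IV. CONSISTENCY AND SAMPLE COMPLEXITY OF THE GRANGER ESTIMATOR

Both theorems concern system (1) with weights (2) over a Bollobás-Riordan graph, for any $\eta\ge1$, $0<\rho<1$, and $0<\lambda\le1$.

**Theorem 1 (Consistency of the Limiting Granger Estimator):** Let $\gamma=\rho\lambda/\mu$. Almost surely,

$$\max_{\mathcal P}\|\widehat A_{\mathcal P}(N)-A_{\mathcal P}(N)\|_{\text{max-off}}=O\!\left(\frac{\log N}{N}\right) \tag{11}$$

and

$$\max_{\mathcal P}\|\sqrt N\,\widehat A_{\mathcal P}(N)-\gamma\,G_{\mathcal P}(N)\|_{\text{max-off}}\to0, \tag{12}$$

where the maxima range over all nonempty $\mathcal P\subseteq[N]$. In particular, Definition 1 holds for every sequence $\mathcal S_N$, with scaling sequence $\sqrt N$ and gap $\gamma$.

*Proof:* See Appendix C. ■

The last assertion is [1, Th. 2]. Because (12) is uniform in $\mathcal P$, it also covers subsets chosen after seeing the graph.

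The theorem comes from comparing two scales. An edge has weight $a_N$, which is of order $N^{-1/2}$. The latent nodes change an off-diagonal entry by at most $a_N^2K(N)/(1-\rho)^2$. It is therefore enough that $K(N)=o(\sqrt N)$, and Lemma 1 gives much more.

For the sample complexity we make the same assumption as [1].

**Assumption 1 (Stationary Gaussian Signals):** The inputs are standard Gaussian and, given the graph, $y_0$ is centered Gaussian with covariance $R_0$.

**Theorem 2 (Graph Recovery From Samples):** Let $\operatorname{graphclu}$ be correct. Suppose that $\mathcal G_{\mathcal S}(N)$ is nontrivial with probability tending to one, which by Lemma 2 is the case if $|\mathcal S_N|/N\to\xi>0$. Then

$$\mathbb P\Big[\operatorname{graphclu}\big(\widehat A_{\mathcal S}(T_N,N)\big)=G_{\mathcal S}(N)\Big]\to1 \tag{13}$$

in each of the following cases:

*i)* $\widehat A_{\mathcal S}(T,N)$ is the sample Granger estimator, and $T_N$ is a suitable deterministic sequence.

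*ii)* $\widehat A_{\mathcal S}(T,N)$ is the regularized Granger estimator, Assumption 1 holds, and $T_N=\omega_NN\log N$ with $\omega_N\to\infty$ arbitrarily slowly.

*Proof:* See Appendix D. ■

Case *i)* is the conclusion that [1] draws from its Theorems 1 and 2. Case *ii)* contains [1, Th. 3].

## V. ILLUSTRATIVE EXAMPLES

This section, which the proofs do not use, shows that common neighbors are the right quantity to control. For *any* simple graph on $N\ge2$ nodes with weights (2), Lemma 3 and the remark after it give

$$2\rho(1-\lambda)\,a_NK(N)\ \le\ \frac1{a_N}\max_{\mathcal P}\|\widehat A_{\mathcal P}-A_{\mathcal P}\|_{\text{max-off}}\ \le\ \frac{a_NK(N)}{(1-\rho)^2}. \tag{14}$$

Hence, for $\lambda<1$, the worst-case error is negligible compared with the edge weight if and only if $K(N)/(1+\mu_{\mathcal G}(N))\to0$.

In a tree we have $K(N)\le1$, so the condition holds whenever the maximal degree diverges. In contrast, consider two nonadjacent hubs, each joined to the other $N-2$ nodes, with no further edges. This graph is also sparse, but $K(N)=\mu_{\mathcal G}(N)=N-2$ for $N\ge4$, and the condition fails. Sparsity alone therefore does not explain Theorem 1.

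## VI. CONCLUSION

The consistency of the Granger estimator over partially observed Bollobás-Riordan graphs follows from a maximum principle and one count of pairs of picks. The maximum principle holds for every undirected graph, so an extension to another random model can start from a comparison between its common-neighbor counts and its maximal degree. Symmetry enters through the identity $R_0^{-1}=I-A^2$, and directed graphs are not covered. We also do not address the sample complexity of the unregularized estimator, which is left open in [1].

## APPENDICES

Appendix A proves the two graph lemmas, and Appendix B proves the deterministic error bound. Theorem 1 is deduced from Lemmas 1 and 3 in Appendix C. Appendix D treats finite samples.

## APPENDIX A: PROPERTIES OF BOLLOBÁS-RIORDAN GRAPHS

*Proof of Lemma 1:* Say that a node $n\ge2$ *hits* the pair $(k,\ell)$ if $v(n;s)=k$ and $v(n;t)=\ell$ for some $s\ne t$. The case $k=\ell$ is allowed. Let $X_{k\ell}(N)$ be the number of nodes $n\le N$ that hit $(k,\ell)$, and let $X(N)=\max_{k,\ell\in[N]}X_{k\ell}(N)$.

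This count controls both quantities in (10):

$$K(N)\le2\eta+X(N),\qquad 0\le\mu_{\mathcal M}(N)-\mu_{\mathcal G}(N)\le2\eta+\eta X(N). \tag{15}$$

Indeed, a common neighbor of $k\ne\ell$ either is one of the at most $2\eta$ nodes picked by $k$ or $\ell$, or has picked both of them. For the second bound, consider the degree that a node $k$ loses in passing to the simple graph. The edges created by $k$ account for at most $2\eta$. Each later node accounts for at most $\eta$, and for nothing unless it hits $(k,k)$.

It remains to show that $X(N)=O(\log N)$ almost surely. Fix an integer $C\ge1$, and let $\mathcal E_n$ be the event that $\mu_{\mathcal M}(r)\le C\sqrt r$ for all $r\le n$. For $n\ge2$, the numerator in (8) is at most $\mu_{\mathcal M}(n-1)+2\eta$, and the denominator is at least $\eta n$. So, on $\mathcal E_{n-1}$, each pick of node $n$ lands on a prescribed node with conditional probability at most $(C+2\eta)/(\eta\sqrt n)$.

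There are fewer than $\eta^2$ choices of $(s,t)$. Hence, on $\mathcal E_{n-1}$ and given the picks of all earlier nodes, node $n$ hits $(k,\ell)$ with probability at most $\beta/n$, where $\beta=(C+2\eta)^2$. A hit doubles $2^{X_{k\ell}}$, and $\mathcal E_n\subseteq\mathcal E_{n-1}$, so

$$\mathbb E\big[2^{X_{k\ell}(n)}\,\mathbb I(\mathcal E_n)\big]\le\Big(1+\frac\beta n\Big)\,\mathbb E\big[2^{X_{k\ell}(n-1)}\,\mathbb I(\mathcal E_{n-1})\big]. \tag{16}$$

Since $X_{k\ell}(1)=0$, the expectation at time $N$ is at most $\prod_{n=2}^N(1+\beta/n)\le N^\beta$. Markov's inequality and a union bound over the $N^2$ pairs give

$$\mathbb P\big[X(N)\ge(\beta+4)\log_2N,\ \mathcal E_N\big]\le N^{-2}. \tag{17}$$

By the Borel-Cantelli lemma, $X(N)=O(\log N)$ almost surely on $\bigcap_n\mathcal E_n$. By (9), almost every outcome lies in this intersection for some integer $C$. ■

*Proof of Lemma 2:* The whole graph has at most $\eta N$ edges, so $\mathcal G_{\mathcal S}(N)$ is not complete for large $N$.

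Let $\mathcal V$ consist of the $h=\lfloor|\mathcal S_N|/2\rfloor$ oldest probed nodes. A node that has completed its picks has multigraph degree at least $\eta$. By (8), each remaining probed node therefore makes its first pick in $\mathcal V$ with probability at least $h/(2N)$, whatever the past. There are at least $h$ such nodes, so $\mathcal G_{\mathcal S}(N)$ is edgeless with probability at most $(1-h/(2N))^h\le e^{-h^2/(2N)}\to0$. ■

## APPENDIX B: A MAXIMUM PRINCIPLE FOR THE LIMITING GRANGER ESTIMATOR

**Lemma 3 (Deterministic Bounds):** Let $N\ge2$, and let $A$ be a symmetric nonnegative $N\times N$ matrix whose rows sum to $\rho<1$. Define $R_0$ and $\widehat A_{\mathcal P}$ by (3) and (4), and set

$$M=\max_{k\ne\ell}\sum_{j\ne k,\ell}a_{kj}a_{j\ell}.$$

Then, for every nonempty $\mathcal P\subseteq[N]$,

$$\|\widehat A_{\mathcal P}\|_\infty\le\rho,\qquad\big\|[R_0]_{\mathcal P}^{-1}\big\|_\infty\le1+\rho^2, \tag{18}$$

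and

$$\|\widehat A_{\mathcal P}-A_{\mathcal P}\|_{\text{max-off}}\le\frac{M}{(1-\rho)^2}. \tag{19}$$

*Proof:* Given $b\in\mathbb R^{\mathcal P}$, let $u\in\mathbb R^N$ equal $[R_0]_{\mathcal P}^{-1}b$ on $\mathcal P$ and zero on $\mathcal P'$. Put $w=R_0u$. By (3) and (4),

$$w_{\mathcal P}=b,\qquad(Aw)_{\mathcal P}=\widehat A_{\mathcal P}\,b,\qquad w-A^2w=u. \tag{20}$$

At a latent node $j$ we have $w_j=(A^2w)_j$, so $|w_j|\le\rho^2\|w\|_\infty$. The largest absolute entry of $w$ is thus attained on $\mathcal P$, that is, $\|w\|_\infty=\|b\|_\infty$. The last two identities in (20) now give (18).

To prove (19), fix $\ell\in\mathcal P$ and let $b$ be the coordinate vector at $\ell$. Define

$$z_j=\max\{|w_j|,\ |(Aw)_j|\}\le1,\qquad j\in[N].$$

We always have $|(Aw)_j|\le(Az)_j$. For $j\ne\ell$ we also have $|w_j|\le(Az)_j$, because $w_j=0$ if $j$ is probed and $w_j=(A(Aw))_j$ if $j$ is latent. Hence

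$$z_j\le a_{j\ell}+\sum_{h\ne\ell}a_{jh}z_h\qquad(j\ne\ell). \tag{21}$$

Let $m$ be the smallest nonnegative number such that

$$z_j\le\frac{a_{j\ell}}{1-\rho}+m\qquad\text{for all }j\ne\ell. \tag{22}$$

Insert (22) into the right side of (21). Separating the term $h=j$ shows that $\sum_{h\ne\ell}a_{jh}a_{h\ell}\le\rho a_{j\ell}+M$, so

$$z_j\le a_{j\ell}+\frac{\rho a_{j\ell}+M}{1-\rho}+\rho m=\frac{a_{j\ell}}{1-\rho}+\Big(\frac M{1-\rho}+\rho m\Big).$$

By minimality, $m\le M/(1-\rho)+\rho m$, which means $m\le M/(1-\rho)^2$.

Finally, let $k\in\mathcal P\setminus\{\ell\}$. By (20),

$$\widehat a_{k\ell}-a_{k\ell}=(Aw)_k-a_{k\ell}=\sum_{j\in\mathcal P'}a_{kj}w_j. \tag{23}$$

Neither $k$ nor $\ell$ is latent, so (22) bounds the modulus of this sum by $M/(1-\rho)+\rho m\le M/(1-\rho)^2$. ■

*Remark (used only in Sec. V):* With the same $b$, we have $w_j=[A^2]_{j\ell}+\sum_{h\in\mathcal P'}[A^2]_{jh}w_h$ for $j\in\mathcal P'$. The Neumann series solving this system has nonnegative terms. Thus, for the weights (2),

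$$w_j\ge[A^2]_{j\ell}\ge(a_{jj}+a_{\ell\ell})\,a_{j\ell}\ge2\rho(1-\lambda)\,a_{j\ell}.$$

Taking $\mathcal P=\{k,\ell\}$ in (23), for a pair with $K(N)$ common neighbors, gives the lower bound in (14).

## APPENDIX C: PROOF OF THEOREM 1

By (9) and Lemma 1, almost surely $\mu_{\mathcal G}(N)/\sqrt N\to\mu$, and hence $\sqrt N\,a_N\to\gamma$. For the weights (2), the quantity $M$ in Lemma 3 equals $a_N^2K(N)$, which is $O(\log N/N)$ almost surely by Lemma 1. So (19) gives (11).

Since $A$ and $a_NG$ agree off the diagonal, every nonempty $\mathcal P$ satisfies

$$\|\sqrt N\,\widehat A_{\mathcal P}-\gamma\,G_{\mathcal P}\|_{\text{max-off}}\le\frac{\sqrt N\,a_N^2K(N)}{(1-\rho)^2}+\big|\sqrt N\,a_N-\gamma\big|.$$

The right side does not depend on $\mathcal P$ and tends to zero almost surely. This proves (12). ■

## APPENDIX D: FINITE-SAMPLE ANALYSIS

**Lemma 4 (Concentration of the Empirical Covariances):** Under Assumption 1, for $j\in\{0,1\}$, $T\ge2$, and $0<\epsilon\le1$,

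$$\mathbb P\big[\|R_j(T)-R_j\|_{\max}>\epsilon\big]\le2N^2\exp\Big(-\tfrac18(1-\rho)^4(T-1)\,\epsilon^2\Big). \tag{24}$$

*Proof:* Condition on the graph and stack $y_1,\dots,y_T$ into a centered Gaussian vector $Y$. Its covariance $\Sigma$ has blocks $A^{|i-i'|}R_0$. Thus $\Sigma$ is symmetric and nonnegative, and

$$\|\Sigma\|_2\le\|\Sigma\|_\infty\le\frac{1+\rho}{1-\rho}\cdot\frac1{1-\rho^2}=\frac1{(1-\rho)^2}=:\sigma.$$

Fix $k,\ell$ and put $\tau=T-j$. Then $\tau[R_j(T)]_{k\ell}=Y^\top BY$, where $B$ is a zero-one matrix with $\tau$ ones, at most one in each row and column. So $\|B\|_2\le1$ and $\|B\|_F^2=\tau$. The eigenvalues $\theta_r$ of $\frac12\Sigma^{1/2}(B+B^\top)\Sigma^{1/2}$ therefore satisfy $|\theta_r|\le\sigma$ and $\sum_r\theta_r^2\le\sigma^2\tau$.

By diagonalization, the centered variable $D=\tau[R_j(T)-R_j]_{k\ell}$ has the law of $\sum_r\theta_r(\zeta_r^2-1)$, with independent standard Gaussian $\zeta_r$. For $|x|\le1/4$,

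$$\mathbb E\,e^{x(\zeta_r^2-1)}=e^{-x}(1-2x)^{-1/2}\le e^{2x^2}.$$

Take $t=\epsilon/(4\sigma^2)$, so that $|t\theta_r|\le1/4$. Markov's inequality applied to $e^{\pm tD}$ gives

$$\mathbb P[|D|>\tau\epsilon]\le2e^{-t\tau\epsilon+2t^2\sigma^2\tau}=2e^{-\tau\epsilon^2/(8\sigma^2)}.$$

Sum over $k,\ell$ and average over the graph. ■

*Proof of Theorem 2:* It suffices to show that

$$\sqrt N\,\|\widehat A_{\mathcal S}(T_N,N)-\widehat A_{\mathcal S}(N)\|_{\max}\to0\quad\text{in probability}. \tag{25}$$

Indeed, since $\gamma>0$ almost surely, (12) and (25) imply that

$$\gamma^{-1}\|\sqrt N\,\widehat A_{\mathcal S}(T_N,N)-\gamma\,G_{\mathcal S}(N)\|_{\text{max-off}}\to0\quad\text{in probability}.$$

With probability tending to one, Definition 2 then applies with $a=\gamma/\sqrt N$, which gives (13).

*Case i).* Fix $N$ and the graph, and extend the i.i.d. inputs to all integer times. The stationary solution $\sum_{r\ge0}A^rx_{i-r}$ of (1) is ergodic and square-integrable, and it differs from $y_i$ by $O(\rho^i)$ almost surely. The ergodic theorem gives $R_j(T)\to R_j$ almost surely as $T\to\infty$. Since $[R_0]_{\mathcal S}$ is invertible, $\widehat A_{\mathcal S}(T,N)\to\widehat A_{\mathcal S}(N)$ almost surely. Choose $T_N$ so that their distance in $\|\cdot\|_{\max}$ exceeds $1/N$ with unconditional probability at most $1/N$. Then (25) holds.

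*Case ii).* Let $\Delta=\max_{j=0,1}\|R_j(T_N)-R_j\|_{\max}$. For fixed $\delta>0$, take $\epsilon=\delta/\sqrt N$ in (24). The bound tends to zero because $T_N/(N\log N)\to\infty$. Hence $\sqrt N\Delta\to0$ in probability.¹

Fix $k\in\mathcal S_N$, and let $q^\star$ be the $k$-th row of $\widehat A_{\mathcal S}(N)$, so that $q^\star[R_0]_{\mathcal S}=[R_1]_{k\mathcal S}$. Write $e(q)=q[R_0(T_N)]_{\mathcal S}-[R_1(T_N)]_{k\mathcal S}$ for the residual in (6). Every $q$ with $\|q\|_1\le1$ satisfies

$$\big\|e(q)-(q-q^\star)[R_0]_{\mathcal S}\big\|_\infty\le2\Delta. \tag{26}$$

By (18), $q^\star$ is feasible. So any minimizer $\widehat q$ has $\|e(\widehat q)\|_\infty\le\|e(q^\star)\|_\infty\le2\Delta$, and (26) gives $\|(\widehat q-q^\star)[R_0]_{\mathcal S}\|_\infty\le4\Delta$. The second bound in (18) and the symmetry of $[R_0]_{\mathcal S}$ yield $\|\widehat q-q^\star\|_\infty\le8\Delta$. This holds for every row, and (25) follows. ■

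¹ In [1, Eq. (30)], the lag-one sum starts at $i=1$. This adds $y_1y_0^\top/(T_N-1)$ to $R_1(T_N)$. The entries of $y_0$ and $y_1$ are conditionally Gaussian with bounded variances, so the largest entry of the added matrix is $O(\log N/T_N)$ in probability. It also vanishes as $T\to\infty$ for fixed $N$. Both cases therefore hold with either convention.

## REFERENCES

[1] M. Cirillo, V. Matta, and A. H. Sayed, "Estimating the topology of preferential attachment graphs under partial observability," *IEEE Trans. Inf. Theory*, vol. 69, no. 2, Feb. 2023, doi: 10.1109/TIT.2022.3211078.

[2] G. Mateos, S. Segarra, A. G. Marques, and A. Ribeiro, "Connecting the dots: Identifying network structure via graph signal processing," *IEEE Signal Process. Mag.*, vol. 36, no. 3, pp. 16–43, 2019.

[3] V. Matta, A. Santos, and A. H. Sayed, "Graph learning under partial observability," *Proc. IEEE*, vol. 108, no. 11, pp. 2049–2066, 2020.

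[4] V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, "Latent variable graphical model selection via convex optimization," *Ann. Statist.*, vol. 40, no. 4, pp. 1935–1967, 2012.

[5] A. Jalali and S. Sanghavi, "Learning the dependence graph of time series with latent factors," in *Proc. ICML*, 2012, pp. 619–626.

[6] V. Matta and A. H. Sayed, "Consistent tomography under partial observations over adaptive networks," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, pp. 622–646, 2019.

[7] A. Santos, V. Matta, and A. H. Sayed, "Local tomography of large networks under the low-observability regime," *IEEE Trans. Inf. Theory*, vol. 66, no. 1, pp. 587–613, 2020.

[8] V. Matta, A. Santos, and A. H. Sayed, "Graph learning over partially observed diffusion networks: Role of degree concentration," *IEEE Open J. Signal Process.*, vol. 3, pp. 335–371, 2022.

[9] A.-L. Barabási and R. Albert, "Emergence of scaling in random networks," *Science*, vol. 286, no. 5439, pp. 509–512, 1999.

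[10] B. Bollobás, O. Riordan, J. Spencer, and G. Tusnády, "The degree sequence of a scale-free random graph process," *Random Struct. Algorithms*, vol. 18, no. 3, pp. 279–290, 2001.

[11] M. Cirillo, V. Matta, and A. H. Sayed, "Learning dynamic graphs under partial observability," in *Proc. IEEE ICASSP*, 2023.

[12] Y. Chen, Z. Wang, and X. Shen, "An unbiased symmetric matrix estimator for topology inference under partial observability," arXiv:2203.15500, 2022.

[13] X. Fan, I. Grama, and Q. Liu, "Hoeffding's inequality for supermartingales," *Stochastic Process. Appl.*, vol. 122, no. 10, pp. 3545–3559, 2012.

[14] R. van der Hofstad, *Random Graphs and Complex Networks*, vol. 1. Cambridge, U.K.: Cambridge Univ. Press, 2017.

[15] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks*. Washington, DC, USA: Math. Assoc. Amer., 1984.

[16] S. Sheffield, "Gaussian free fields for mathematicians," *Probab. Theory Related Fields*, vol. 139, pp. 521–541, 2007.

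[17] B. Das and S. Ghosh, "Growth of common friends in a preferential attachment model," *Stochastic Models*, vol. 37, no. 3, pp. 427–447, 2021.

[18] T. Cai, W. Liu, and X. Luo, "A constrained $\ell_1$ minimization approach to sparse precision matrix estimation," *J. Amer. Statist. Assoc.*, vol. 106, no. 494, pp. 594–607, 2011.

[19] F. Han, H. Lu, and H. Liu, "A direct estimation of high dimensional stationary vector autoregressions," *J. Mach. Learn. Res.*, vol. 16, pp. 3115–3150, 2015.

[20] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, no. 5, pp. 1302–1338, 2000.
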